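# Partition Policies in Kidney Allocation: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

Su and Zenios (2005) showed that when $n$ kidneys of i.i.d. types are allocated sequentially to $n$ candidates of $m$ types who accept all offers, an optimal static partition of the kidney types is asymptotically as good as an optimal dynamic policy. This paper derives their theorem from one exchange of sets and the variance of a binomial random variable. The proof covers measurable rewards in $[0,B]$ and every kidney distribution, provided that atoms can be split by lottery, as in the original treatment of discrete types. Without this proviso the theorem is false. The expected absolute difference between the total rewards of the two policies is shown to be at most $B\sqrt{(m-1)n}$. No continuity, discretization, duality, purification theorem, or large deviations estimate enters this bound. A brief martingale supplement shows that the difference per kidney also vanishes almost surely.

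*Subject classifications:* kidney allocation: partition policies; sequential assignment: asymptotic optimality, exchange arguments.

## 1. Introduction

A donated kidney must be placed before anything is known about the kidneys that will follow it. The best placement depends on who is still waiting, so an exactly optimal policy has to track the composition of the waiting list. A planner would prefer a rule that can be announced in advance: divide the kidney types into domains, and reserve each domain for one type of candidate.

The main theorem of Su and Zenios (2005, Theorem 1) justifies such a rule when candidates accept all offers. If the partition is the best among those that match expected supply to demand, then its loss per kidney vanishes as the list grows. Their proof compares the partition with a planner who has perfect hindsight, one arrival sequence at a time. It distinguishes three classes of sequences and uses four lemmas and Sanov's theorem.

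We give a proof in two steps, for bounded measurable rewards and with atoms of the kidney distribution split by lottery. First, hindsight earns no more on average than the partition would earn if it never ran out of candidates. Otherwise, we could copy the average reassignments of the hindsight planner on a small scale and obtain a better partition. Second, running out of candidates costs $O(\sqrt n)$, because the number of kidneys in each domain is binomial. The gain in simplicity comes from averaging before exchanging. Supply and demand rarely balance along one sequence, but they balance exactly in expectation, so the exchange needs no correction.

The model goes back to Derman et al. (1972), and Albright and Derman (1972) studied its asymptotics for product rewards. The shortest earlier route to the general theorem that we know is the fluid argument of revenue management; see Gallego and van Ryzin (1994) and the survey by Balseiro et al. (2024). Our averaging over arrivals and our second step come from that literature. However, the fluid bound is an optimum over *randomized* rules, whereas the theorem assumes optimality only among *partitions*. Closing this gap takes a purification or approximation argument, as in Dvoretzky et al. (1951), Pratelli (2007), or Wolansky (2012). Our contribution is a direct exchange that makes this detour unnecessary.

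The exchange also has antecedents. Rerouting small masses is the idea behind Lemma 1 of Su and Zenios, and behind cyclical monotonicity in optimal transport (Gangbo and McCann 1996). Those arguments move neighborhoods of points and rely on continuity. We instead move sets on which the gain is at least its conditional mean. The averaged hindsight assignment that guides the move appears in optimal transport as the expected batch plan; see Jeon (2026).

Section 2 gives the model and the theorem. Section 3 compares the proof with earlier ones, §4 considers its scope, and §5 concludes. The complete proof is in the appendix.

## 2. Problem Formulation and Asymptotic Analysis

### 2.1. Basic Model

The waiting list holds $n$ candidates, of whom $np_i$ have type $i\in\{1,\dots,m\}$. The proportions $p_i$ are fixed, and $n$ ranges over the values for which every $np_i$ is an integer. Kidney types $X_1,X_2,\dots$ are i.i.d. with distribution $P$ on a measurable space $\mathcal X$, and the problem of size $n$ uses the first $n$ of them. On arrival, a kidney is either discarded or given to a waiting candidate, who then leaves the list. Giving kidney $x$ to type $i$ earns $R_i(x)$, where $R_i:\mathcal X\to[0,B]$ is measurable.

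Let $R^{\rm opt}$ be the total reward of a sequential policy that maximizes expected total reward. Let $R^{\rm ph}$ be the perfect hindsight reward, that is, the largest reward of any assignment of $X_1,\dots,X_n$ to the candidates. Both are random variables that depend on $n$. No policy earns more than $R^{\rm ph}$ on any arrival sequence.

We take $P$ to be atomless, and §2.3 reduces distributions with atoms to this case. The only property we need is the classical one of Sierpiński (1922): *if $P$ is atomless, every measurable set $G$ has a measurable subset of any prescribed probability between $0$ and $P(G)$.* When the kidney type has a continuously distributed real coordinate, this is just the intermediate value theorem.

### 2.2. Partition Policies

As in Su and Zenios (2005), let $A^*=\{A_i^*\}_{i=1}^m$ be a measurable partition of $\mathcal X$ that solves

$$
\max_{\{A_i\}}\ \sum_{i=1}^m E\big[R_i(X)1_{\{X\in A_i\}}\big] \tag{1}
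$$

$$
\text{such that}\quad P(A_i)=p_i\quad\text{for all } i, \tag{2}
$$

where $X$ has distribution $P$. The partition policy gives each kidney in $A_i^*$ to a type-$i$ candidate as long as one remains, and discards it otherwise. Let $R^{\rm part}$ be its total reward and $D$ the number of kidneys it discards.

**Theorem 1.** *Suppose that $P$ is atomless, the rewards are measurable with values in $[0,B]$, and $A^*$ solves (1)–(2). Then*

$$
E\big[R^{\rm ph}-R^{\rm part}\big]\ \le\ B\,E[D]\ \le\ \frac B2\sqrt{(m-1)n}, \tag{3}
$$

$$
E\big|R^{\rm opt}-R^{\rm part}\big|\ \le\ B\sqrt{(m-1)n}. \tag{4}
$$

*Moreover, both in mean and almost surely,*

$$
\lim_{n\to\infty}\left|\frac{R^{\rm opt}}n-\frac{R^{\rm part}}n\right|=0. \tag{5}
$$

The limit (5) is the theorem of Su and Zenios. Their proof concludes with convergence in mean, which is immediate from (4). We include almost sure convergence so that this reading of their statement is covered too.

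The idea of the proof is as follows. Let $f_{ij}$ be the expected fraction of kidneys that lie in $A_i^*$ and that hindsight gives to type $j$. The row sums and the column sums of $(f_{ij})$ both equal $(p_1,\dots,p_m)$. Therefore, moving a set of probability $\eta f_{ij}$ from domain $i$ to domain $j$, for all pairs at once, preserves (2). For small $\eta>0$, each set can be chosen among kidneys that gain at least as much from the move as hindsight gains from it on average. Because $A^*$ cannot be improved, the overall average gain of hindsight is at most zero.

### 2.3. The Case with Atoms

If $P$ has atoms, attach to each kidney an independent lottery number that is uniform on $[0,1]$ and does not affect rewards. The enlarged type space $\mathcal X\times[0,1]$ is atomless, so Theorem 1 applies to its optimal partitions. The lottery changes neither the hindsight reward nor the dynamic program that defines the optimal policy.

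For finitely many kidney types, with probabilities $q_k$ and rewards $r_{ik}$, this gives exactly the policy in §2.3 of Su and Zenios (2005). Let $a_{ik}$ be the probability that a kidney has type $k$ and falls in domain $i$. Then (1)–(2) becomes their linear program

$$
\max_{a\ge0}\ \sum_{i,k}a_{ik}r_{ik}\quad\text{such that}\quad \sum_i a_{ik}=q_k,\qquad \sum_k a_{ik}=p_i .
$$

Indeed, every feasible $a$ comes from a partition: cut the lottery interval of type $k$ into pieces of lengths $a_{ik}/q_k$.

Splitting cannot be dispensed with. Take $p=q=(1/3,2/3)$ and $r_{ik}=1_{\{i\ne k\}}$. Without a lottery, the only feasible partition is $A_i=\{i\}$, which earns nothing. Sending each kidney to the opposite type while such candidates remain earns $2n/3+o(n)$ in expectation.

## 3. Comparison with Earlier Arguments

The original proof can be shortened by replacing Sanov's theorem with the law of large numbers. Two tasks then remain. One must show, by perturbing neighborhoods of the observed kidneys, that the partition is optimal on sequences whose domain counts equal the quotas. One must also modify every other sequence into a balanced one and track the effect on both policies. Our exchange is applied once, to flows that are already balanced, so it needs neither neighborhoods nor modified sequences.

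The fluid argument bounds every policy by a relaxed problem, shows that the relaxed value equals that of (1)–(2), and estimates the discards. For the linear program of §2.3 the middle step is vacuous, and in that special case we claim no simplification. For general kidney types, it is the step that turns optimality among partitions into a bound on other policies. It can be supplied by Lyapunov's convexity theorem and its consequences (Dvoretzky et al. 1951), or by the equality of the Monge and Kantorovich values (Pratelli 2007). It can also be done by hand, by discretizing the rewards, approximating a randomized rule cell by cell, and passing to a limit.

Each of these methods builds a partition that reproduces the reward of a randomized rule, exactly or approximately. The theorem needs less. It suffices to reproduce some positive fraction of the rule's *advantage* over $A^*$, and any fraction will do. Lemma 1 in the appendix achieves this by moving at most $m^2$ sets, with no error term and no limit.

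## 4. Extensions and Limitations

Independence plays a small part in the bounds. The first inequality in (3) uses only that each $X_t$ has distribution $P$, and the second needs only pairwise independence. The order $\sqrt n$ cannot be improved for this policy. If all rewards equal $B$, then $R^{\rm opt}-R^{\rm part}=BD$. For i.i.d. arrivals, the central limit theorem shows that $E[D]$ is of order $\sqrt n$ whenever at least two of the $p_i$ are positive.

Like the original theorem, Theorem 1 starts from a given solution of (1)–(2) and assumes that offers are accepted. Su and Zenios treat refusals in a separate result on incentive compatibility (their Theorem 2). Its proof does not depend on the optimality theorem, and we do not revisit it here.

## 5. Concluding Remarks

An optimal partition can be tested directly against the average behavior of a planner with perfect hindsight. The test shows that the expected value of knowing the future is at most the expected reward that the partition forgoes on the kidneys it discards. Asymptotic optimality follows because these kidneys are a vanishing fraction of the supply.

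## Appendix. Main Proofs

**Preliminaries.** Let $I(x)$ be the index $i$ for which $x\in A_i^*$. Define

$$
S=\sum_{t=1}^n R_{I(X_t)}(X_t),
$$

the reward that the partition policy would earn if candidates never ran out.

**The Exchange.** In the following lemma, $J$ may depend on $X$ and on any other randomness.

**Lemma 1.** *Under the assumptions of Theorem 1, let $X$ have distribution $P$, and let $J$ satisfy $\Pr(J=j)=p_j$ for all $j$. Then $E[R_J(X)]\le E[R_{I(X)}(X)]$.*

**Proof.** For each pair $(i,j)$ with $f_{ij}=\Pr(I(X)=i,\,J=j)>0$, put

$$
g_{ij}=E\big[R_j(X)-R_i(X)\mid I(X)=i,\,J=j\big],\qquad
G_{ij}=\{x\in A_i^*: R_j(x)-R_i(x)\ge g_{ij}\}.
$$

A random variable is at least its mean with positive probability, so $\eta=\min P(G_{ij})>0$. Choose disjoint sets $H_{ij}\subseteq G_{ij}$ with $P(H_{ij})=\eta f_{ij}$, one after another. This is possible because $P$ is atomless and the sets chosen before $H_{ij}$ have total probability at most $\eta-\eta f_{ij}$.

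Move each $H_{ij}$ from domain $i$ to domain $j$. Domain $i$ loses probability $\eta\sum_j f_{ij}=\eta p_i$ and gains $\eta\sum_k f_{ki}=\eta p_i$, so the new partition satisfies (2). By the optimality of $A^*$, the change in the objective (1) satisfies

$$
0\ \ge\ \sum_{i,j}\int_{H_{ij}}(R_j-R_i)\,dP\ \ge\ \eta\sum_{i,j}f_{ij}g_{ij}\ =\ \eta\,E\big[R_J(X)-R_{I(X)}(X)\big].\qquad\square
$$

**Proof of Theorem 1.**

*Step 1.* Rewards are nonnegative, so some best hindsight assignment matches all $n$ kidneys to all $n$ candidates. Take the first such assignment in a fixed order, and let $J_t$ be the type that receives kidney $t$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of the kidneys. Then $X_T$ has distribution $P$ and $\Pr(J_T=j)=p_j$. Lemma 1 gives

$$
E[R^{\rm ph}]=n\,E[R_{J_T}(X_T)]\ \le\ n\,E[R_{I(X_T)}(X_T)]=E[S]. \tag{6}
$$

*Step 2.* The partition policy collects every term of $S$ except those of the discarded kidneys, so

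$$
0\le S-R^{\rm part}\le BD. \tag{7}
$$

The number $N_i$ of kidneys in $A_i^*$ is binomial with parameters $n$ and $p_i$, and $D=\sum_i(N_i-np_i)^+$. The deviations $N_i-np_i$ sum to zero, so two uses of the Cauchy–Schwarz inequality give

$$
E[D]=\frac12\sum_iE|N_i-np_i|\ \le\ \frac12\sum_i\sqrt{np_i(1-p_i)}\ \le\ \frac12\sqrt{(m-1)n}.
$$

With (6) and (7), this proves (3). Both policies earn at most $R^{\rm ph}$, and $E[R^{\rm opt}]\ge E[R^{\rm part}]$. Hence

$$
E|R^{\rm opt}-R^{\rm part}|\ \le\ E[R^{\rm ph}-R^{\rm opt}]+E[R^{\rm ph}-R^{\rm part}]\ \le\ 2E[R^{\rm ph}-R^{\rm part}].
$$

This proves (4), and with it the limit (5) in mean. $\square$

**Almost Sure Convergence.** Let $v$ be the optimal value of (1)–(2), so that $E[S]=nv$. The strong law gives $S/n\to v$ and $D/n\to0$, so $R^{\rm part}/n\to v$ almost surely by (7). By (6) and (7),

$$
nv-B\,E[D]\ \le\ E[R^{\rm part}]\ \le\ E[R^{\rm opt}]\ \le\ nv .
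$$

It therefore suffices to show that $(R^{\rm opt}-E[R^{\rm opt}])/n\to0$ almost surely. We use the standard martingale of a dynamic program (see, e.g., Arlotto et al. 2014).

Let $Y_t$ be the vector of candidate counts at the start of period $t$ under the optimal policy. Let $V_t(y)$ be the optimal expected reward from period $t$ onward with counts $y$, and set $V_{n+1}=0$. Bellman's equation reads $V_t(y)=E[W_t(X,y)]$, where

$$
W_t(x,y)=\max_{i\in\{0\}\cup\{j:\,y_j>0\}}\big\{R_i(x)+V_{t+1}(y-e_i)\big\}.
$$

Here $e_i$ is the $i$th unit vector, and $i=0$ denotes discarding, with $R_0=0$ and $e_0=0$. An optimal policy attains this maximum almost surely, so its reward in period $t$ is $W_t(X_t,Y_t)-V_{t+1}(Y_{t+1})$. Summing over $t$ and using $V_1(Y_1)=E[R^{\rm opt}]$, we obtain

$$
R^{\rm opt}-E[R^{\rm opt}]=\sum_{t=1}^n\big[W_t(X_t,Y_t)-V_t(Y_t)\big].
$$

The summands are martingale differences, because $X_t$ is independent of the past. Each term in the maximum varies by at most $B$ as $x$ varies, so the same is true of $W_t(x,y)$. The summands are thus bounded by $B$ in absolute value.

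The inequality of Azuma (1967) states that a sum of $n$ such differences exceeds $n\varepsilon$ in absolute value with probability at most $2\exp(-n\varepsilon^2/(2B^2))$. These bounds are summable in $n$ for every $\varepsilon>0$, and the Borel–Cantelli lemma completes the proof. $\square$
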